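\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\bar h}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{Initial-State Entropy and the Capacity of AGN Channels Driven by Unstable Autoregressive Moving Average Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar Additive Gaussian Noise (AGN) channels driven by autoregressive moving average (ARMA) noise of any finite order, with arbitrary poles and zeros. The initial state of the noise has an arbitrary distribution and is unknown to both terminals. Let $R_0$ be the sum of the logarithms of the moduli of the unstable zeros, and let $\hb\in[0,R_0]$ be the local entropy of the initial state under the zero dynamics. We prove that (i) the nonfeedback capacity is the water-filling value plus $R_0-\hb$; (ii) the feedback capacity equals that of a known initial state if and only if $\hb=0$, and takes its least possible value if and only if $\hb=R_0$; (iii) either capacity is independent of the initial distribution if and only if there is no unstable zero. We determine the feedback capacity for every Gaussian initial state, singular or not, when distinct unstable zeros have distinct moduli. For first-order noise with an unstable pole, we find it in closed form for every initial distribution, above an explicit power threshold. For first-order noise, an initial state of dimension $d$, and almost every unstable zero $a$, it is $(1-d)\log|a|+\gamma\sqrt{(1-d)\kappa}+o(\sqrt\kappa)$ at low power $\kappa$, with $\gamma$ explicit. At exceptional zeros, rescaling the initial state can change the feedback capacity while leaving the nonfeedback capacity fixed. In the remaining cases we give upper and lower bounds on the feedback capacity.
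\end{abstract}

\section{Introduction}
We consider the AGN channel
\begin{align}
Y_t=X_t+V_t,\quad t=1,\ldots,n,\qquad \frac1n\E\Big\{\sum_{t=1}^nX_t^2\,\Big|\,S\Big\}\le\kappa\quad\text{a.s.},\label{agn}
\end{align}
where $\kappa>0$ and $S$ is the initial state of the noise. A sequence $x$ is identified with the power series $\sum_{t\ge1}x_tz^{t-1}$, so that multiplication is causal filtering. The noise is defined by
\begin{align}
p(z)V=q(z)W+S(z).\label{arma}
\end{align}
Here $p,q$ are coprime real polynomials of degree at most $m$ with $p(0)=q(0)=1$, and the $W_t$ are independent $N(0,1)$. The initial values of the recursion are collected in the polynomial $S$, of degree less than $m$. It is independent of $W$, and its distribution $\mu$ on $\R^m$ is arbitrary.

Write $q(z)=\prod_i(1-a_iz)$. The $a_i$ are the \emph{zeros} of the noise, and those with $|a_i|>1$ are \emph{unstable}. Poles are defined from $p$ in the same way. With $\int$ denoting the mean over the unit circle, put
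\[
R_0=\sum_i\log^+|a_i|=\int\log|q|.
\]
The first-order case is
\[
\text{ARMA}(a,c):\qquad V_t=cV_{t-1}+W_t-aW_{t-1},\qquad S=cV_0-aW_0,\qquad c\ne a .
\]

A code has a message $M$, uniform on $\lceil e^{nR}\rceil$ values and independent of $(S,W)$. Its inputs are $X_t=e_t(M,Y^{t-1})$ with feedback and $X_t=e_t(M)$ without it, and its decoder observes $Y^n$. The terminals know $\mu$ but not $S$. A rate is achievable if the error probability, averaged over $(M,S,W)$, tends to zero. The two capacities are denoted by $C^{fb}(\kappa,\mu)$ and $C^{nfb}(\kappa,\mu)$. A known initial state can be subtracted at both ends, so it corresponds to a point mass.

Our aim is to find out when these capacities depend on $\mu$, and by how much.

\subsection{Literature Review}
1) \emph{Formulations with a known or stationary initial state.} Water-filling gives the nonfeedback capacity for stationary noise \cite{gallager}. Cover and Pombra \cite{cp} characterized the feedback capacity for general Gaussian noise by an $n$-letter expression. Yang, Kav\v{c}i\'c and Tatikonda \cite{ykt} assumed stable noise with a known initial state. Kim \cite{kim} gave a variational formula for stationary noise. A gap in his further reduction of that formula was noted in \cite{do} and closed for rational spectra in \cite{fs}.

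2) \emph{Formulations with unstable noise.} Louka, Kourtellaris and Charalambous \cite{lkc} treated ARMA$(a,c)$ noise for all real $a,c$, and asked for conditions under which rates are insensitive to the initial state or its distribution. They imposed detectability and stabilizability on time-invariant Gaussian strategies; see also \cite{ckl,cl}. Their question is our starting point. Sabag, Kostina and Hassibi \cite{skh} expressed the feedback capacity for state-space noise as a convex program. They assume a Gaussian initial state whose Riccati recursion converges to the stabilizing solution. They also observed that, for a first-order moving average with an unstable zero, zero and positive initial variance give different capacities.

3) \emph{Entropy gain and dimension.} Derpich, M\"uller and {\O}stergaard \cite{dmo} showed that a random initial state or disturbance of finite differential entropy raises the output entropy rate of a filter by a sum of logarithms of unstable zeros. Their work and the observation in \cite{skh} are the closest predecessors of this paper. R\'enyi's dimension \cite{renyi} is known to govern mutual information at high signal-to-noise ratio \cite{gs}. Wu and Verd\'u \cite{wv} related it to the normalized mean-square estimation error, and found that this error oscillates for the Cantor distribution.

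\subsection{Main Problem of the Paper and Discussion of Results}
\begin{problem}
Consider the channel (\ref{agn}), (\ref{arma}).\\
(a) For which noises is the capacity independent of $\mu$?\\
(b) For which $\mu$ are the known-state and stationary formulas valid?\\
(c) What is the capacity when neither is valid?
\end{problem}

Theorem~\ref{th:iff} settles (a) and (b), with and without feedback. Theorem~\ref{th:main} settles (c) without feedback:
\begin{align}
C^{nfb}(\kappa,\mu)=\frac12\int\log^+\frac{\lambda}{|q/p|^2}+R_0-\hb(\mu),\qquad \int\big(\lambda-|q/p|^2\big)^+=\kappa .\label{nfb}
\end{align}
For ARMA$(a,c)$ noise, $\hb$ is $\log^+|a|$ times the dimension of the initial state. For example, a state with the Cantor distribution adds exactly $(1-\log2/\log3)\log^+|a|$ to the water-filling value, at every power.

With feedback, we answer (c) exactly in the cases of Theorems~\ref{th:affine} and~\ref{th:closed}, and to order $\sqrt\kappa$ in the case of Theorem~\ref{th:low}. The last result uses nonlinear feedback. We do not obtain a feedback formula for all $\mu$ at all powers. Theorem~\ref{th:res} shows that no such formula can depend on $\mu$ through $\hb$ alone.

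\section{Characterization of Capacity}
The symbol $\|\cdot\|$ denotes the $\ell^2$ norm, which is also the $L^2$ norm on the circle, and $H^2$ is the Hardy space with real coefficients. Differential entropy is $H(\cdot)$, and $\mmse(A|B)=\E(A-\E\{A|B\})^2$. ``With high probability'' means with probability tending to one. Constants $C$ do not depend on $n$.

We use two facts of Szeg\H{o} \cite{szego}. Let $\Sigma\ge0$ be even, with $\Sigma$ and $\log\Sigma$ integrable, and let $T_n(\Sigma)$ be its Toeplitz matrix. Then
\begin{align}
\inf_{L\in\R[z],\,L(0)=1}\int|L|^2\Sigma=\exp\int\log\Sigma,\qquad \det T_n(\Sigma)\ge\exp\Big(n\int\log\Sigma\Big).\label{sz}
\end{align}

\subsection{Entropy of the Initial State}
\begin{definition}
For $n\ge m$, let $\|s\|_n$ be the Euclidean norm of the first $n$ Taylor coefficients of $s/q$. Define
\[
h_n(s)=-\frac1n\log\mu\{s':\|s'-s\|_n\le1\},\qquad \hb=\hb(\mu)=\inf\big\{r:\PP(h_n(S)>r)\to0\big\}.
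\]
\end{definition}

This is a local entropy of Brin--Katok type \cite{bk}, with the upper limit taken in probability as in \cite{vh}. For $m=1$, let $\bar d$ be the upper limit in probability of
\[
\frac{\log\mu([S-\epsilon,S+\epsilon])}{\log\epsilon}\qquad\text{as }\epsilon\to0 .
\]
Then $\hb=\bar d\log^+|a|$. If this ratio converges in probability to a constant $d$, we say that $\mu$ \emph{has dimension} $d$.

\begin{lemma}\label{le:id}
Let $\iota_n=\log[f(V^n|S)/f(V^n)]$ be the information density between $S$ and $V^n$. Then $\E|\iota_n-nh_n(S)|$ is bounded by a constant that depends only on $m$.
\end{lemma}
\begin{proof}
Observing $V^n$ is equivalent to observing $n$ coefficients of $W+S/q$. Use orthonormal coordinates for $\|\cdot\|_n$. A sufficient statistic is then $S+G$, with $G$ standard Gaussian in $\R^m$, and
\[
\iota_n=-\tfrac12\|G\|^2-\log\int_{\R^m} e^{-\|G+S-s\|^2/2}\mu(ds).
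\]
Restricting the integral to the unit ball around $S$ gives $\iota_n\le nh_n(S)+\|G\|+\frac12$. The inequality $\|G+x\|^2\ge\frac12\|x\|^2-\|G\|^2$ gives
\[
nh_n(S)-\iota_n\le\|G\|^2+\log Q,\qquad Q=e^{nh_n(S)}\int_{\R^m} e^{-\|S-s\|^2/4}\mu(ds).
\]
Partition $\R^m$ into cubes of diameter one. The $\mu$-integral of $e^{nh_n}$ over each cube is at most one. Summing over the cubes for fixed $s$ gives $\E Q\le C$.
\end{proof}

\subsection{Capacity for an Arbitrary Initial Distribution}
For a filter $F$ and a function $Z\ge0$ on the circle, and for a polynomial $g$, define
\begin{align*}
J(F,Z)&=\frac12\int\log\big(|pF+q|^2+|p|^2Z\big),\\
C_g(\kappa)&=\sup\Big\{J(F,Z):\ F\in zg\,\R[z],\ \int(|F|^2+Z)\le\kappa\Big\}.
\end{align*}
The choice $g=0$ forces $F=0$, so $C_0-R_0$ is the water-filling term in (\ref{nfb}). When all poles have modulus less than one, $C_q-R_0$ is Kim's variational formula \cite[Theorem~3.2]{kim} for the spectrum $|q/p|^2$.

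The argument of the logarithm is affine in $(F,|F|^2+Z)$. Hence $C_g$ is concave, and so continuous, on $(0,\infty)$. For $\delta>0$, the inequality $|x+y|^2\le(1+\delta)(|x|^2+|y|^2/\delta)$ gives
\begin{align}
J(F,Z)\le J\big(\tilde F,\;Z+|F-\tilde F|^2/\delta\big)+\delta .\label{pert}
\end{align}

\begin{definition}
A divisor $g$ of $q$ with $g(0)=1$ is \emph{visible} if
\[
\frac1n\sum_{t=1}^n\mmse\big((gW)_t\,\big|\,V^t\big)\to0 .
\]
We write $R(g)=\int\log|g|$.
\end{definition}
The divisor $q$ is always visible, since $(qW)_t=(pV)_t$ for $t>m$.

\begin{theorem}\label{th:main}
For every $p,q,\mu$ and $\kappa>0$, we have $0\le\hb\le R_0$ and
\[
C^{nfb}(\kappa,\mu)=C_0(\kappa)-\hb .
\]
For every visible $g$, and in particular for $g=q$,
\begin{align}
C_g(\kappa)-\hb\ \le\ C^{fb}(\kappa,\mu)\ \le\ C_1(\kappa)-\hb .\label{sand}
\end{align}
\end{theorem}

We first prove a converse lemma and a coding lemma. Both are used again later.

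\begin{lemma}\label{le:conv}
Consider codes of rate $R$ whose error probability tends to zero. Let $A_n\subset\{h_n>r\}$ be sets of initial states, given for infinitely many $n$, that lie in a fixed ball and satisfy $\inf\mu(A_n)>0$. Let primes denote conditioning on $S\in A_n$, and put
\[
F_n(z)=\sum_{j\ge1}z^j\,\frac1n\sum_{t=j+1}^n\E'\{X_tW_{t-j}\}.
\]
Then $I'(S;V^n)\ge nr-C$. There are $Z_n\ge0$ with $\int(|F_n|^2+Z_n)=\frac1n\E'\|X\|^2\le\kappa$ such that, for every $\delta>0$,
\begin{align}
R+r\le J(F_n,Z_n+\delta)+\delta+o(1).\label{conv}
\end{align}
\end{lemma}
\begin{proof}
Under the conditioned law, a unit ball centered in $A_n$ has mass at most $Ce^{-nr}$. Lemma~\ref{le:id}, applied to that law, gives the first claim.

The conditional error probability also tends to zero. For a fixed message, the map $V^n\mapsto Y^n$ is a triangular, volume-preserving bijection. By Fano's inequality,
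\[
nR-o(n)\le H'(Y^n)-H'(V^n)=H'(Y^n)-H(W^n)-I'(S;V^n).
\]
Truncate $X$ and $W$ at time $n$. Since $\E'\{X_tW_j\}=0$ for $j\ge t$, on the circle we have $\frac1n\E'\{X\overline W\}=F_n$ and $\frac1n\E'|W|^2=1$. Put $Z_n=\frac1n\E'|X-F_nW|^2$. This gives the stated power identity, and
\[
\Sigma_n:=\tfrac1n\E'|pX+qW|^2=|pF_n+q|^2+|p|^2Z_n .
\]
Because $S$ is bounded,
\[
\tilde\Sigma_n:=\tfrac1n\E'|pX+qW+S|^2\le(1+\delta)\big(\Sigma_n+\delta|p|^2\big)\Big(1+\frac{C}{n\delta^2|p|^2}\Big).
\]
The integral of the logarithm of the last factor tends to zero by dominated convergence.

If $L(0)=1$, the map $Y^n\mapsto(LpY)^n$ preserves volume. Therefore $H'(Y^n)\le\frac n2\log(2\pi e\int|L|^2\tilde\Sigma_n)$. Minimizing over $L$ by (\ref{sz}) proves (\ref{conv}).
\end{proof}

\begin{lemma}\label{le:code}
Let $U$ be a standard Gaussian vector independent of $(S,W)$. Let $X_t$ be a function of $(U,V^{t-1})$, with $\|X\|^2\le n\kappa$ with high probability. Put $\omega=(W^n,U)$ and suppose that
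\[
(pY)^n=\T(\omega+\Theta)+S,\qquad \det\T\T^\top\ge e^{2nJ_0-o(n)},
\]
for a nonrandom matrix $\T$. Let $\Pi$ be the orthogonal projection onto the row space of $\T$. Suppose that, given $S$, the vector $\omega+\Theta$ has density $\Lambda$ with respect to the standard Gaussian measure, and that
\begin{align}
\tfrac12\|\Pi(\omega+\Theta)\|^2-\tfrac n2-\log\Lambda(\omega+\Theta)\ge n\eta-o_P(n).\label{gain}
\end{align}
Then every positive rate below $J_0+\eta-\hb$ is achievable. No feedback is needed if $X$ depends on $U$ only.
\end{lemma}
\begin{proof}
Give each message an independent copy of $U$. With feedback, the encoder knows $V^{t-1}=Y^{t-1}-X^{t-1}$. The information density between $U$ and $Y^n$ is $\log f(V^n)-\log f(Y^n)$. By Lemma~\ref{le:id},
\[
\log f(V^n)=-\tfrac n2\log2\pi e-nh_n(S)+o_P(n).
\]
Let $f_0(\cdot|S)$ be the output density when $\Theta=0$. The two ratios
\[
\frac{f(Y^n)}{f(Y^n|S)},\qquad\frac{f(Y^n|S)}{f_0(Y^n|S)\,\Lambda(\omega+\Theta)}
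\]
have mean at most one, so both are at most $n$ with high probability. Moreover,
\[
-\log f_0(Y^n|S)=\tfrac n2\log2\pi+\tfrac12\log\det\T\T^\top+\tfrac12\|\Pi(\omega+\Theta)\|^2 .
\]
The information density is thus at least $n(J_0+\eta-h_n(S))-o_P(n)$.

Shannon's bound \cite{shannon} says that the mean error probability is at most $e^{-n\epsilon}$ plus the probability that this density is at most $n(R+\epsilon)$. Both terms vanish for small $\epsilon>0$. Finally, stop the transmitter before it exceeds energy $n\kappa$. This adds $o(1)$ to the error probability and enforces the constraint surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Converse.} For every $r<\hb$, sets $A_n$ as in Lemma~\ref{le:conv} exist by the definition of $\hb$. Without feedback, $F_n=0$. Letting $r\uparrow\hb$ and $\delta\downarrow0$ in (\ref{conv}) gives both upper bounds. A single message with $X=0$ gives $\hb\le R_0$.

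\emph{Achievability.} Take $F=gB$ with $B\in z\R[z]$, or $F=0$ without feedback. By concavity, $Z$ may be taken even. Adding a small constant, taking Fej\'er means and factoring, we may further take $Z=|u|^2$, where the real polynomial $u$ has no zero in the closed disc. By continuity of $C_g$, we may assume $\|F\|^2+\|u\|^2<\kappa$.

Let $\phi$ be the output of the filter $B$ applied to the sequence $\E\{(gW)_t|V^t\}$, with $\phi=0$ when there is no feedback. Transmit $X=uU+\phi$, where $U\in\R^n$. The error $e=\phi-FW$ depends only on $(S,W)$, and visibility gives $\E\|e\|^2=o(n)$. Modulo $z^n$,
\[
pY=(pF+q)W+pu\,(U+e/u)+S .
\]
So Lemma~\ref{le:code} applies with $\T(w,v)=(pF+q)w+puv$ and $\Theta=(0,e/u)$. Here
\[
\log\Lambda=\langle U,e/u\rangle+\tfrac12\|e/u\|^2=o_P(n),\qquad \|\Pi(\omega+\Theta)\|^2=n+o_P(n),
\]
and (\ref{gain}) holds with $\eta=0$.

It remains to bound the determinant. Let $\Sigma=|pF+q|^2+|pu|^2$. Then $T_n(\Sigma)=\T\T^\top+\Gamma$, where $\Gamma\succeq0$ is a fixed matrix supported on finitely many initial coordinates. By coprimality there are polynomials $k_1,k_2$ with
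\[
1=k_1p+k_2q=k_2(pF+q)+\frac{k_1-k_2F}{u}\,pu .
\]
Thus each fixed coordinate vector has a preimage under $\T$ of bounded norm. The entries of $(\T\T^\top)^{-1}$ on the support of $\Gamma$ are therefore bounded. By (\ref{sz}),
\begin{align}
e^{n\int\log\Sigma}\le\det(\T\T^\top+\Gamma)\le C\det\T\T^\top .\label{det}
\end{align}
We may take $J_0=J(F,|u|^2)$, which completes the proof.
\end{proof}

\begin{remark}
The same proof covers a tight sequence of distributions that depend on $n$. For instance, suppose that the state of ARMA$(a,c)$ noise is known up to a Gaussian error of standard deviation $e^{-n\delta}$. Then $\hb=(\log|a|-\delta)^+$, and the nonfeedback capacity exceeds the water-filling value by $\min\{\delta,\log^+|a|\}$.
\end{remark}

\subsection{Exact Feedback Capacity and Independence of the Initial State}
The bounds in (\ref{sand}) differ because past noise may reveal part of $W$ that no linear time-invariant filter of $V$ recovers. This cannot happen when the entropy is as large as a visible divisor allows.

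\begin{theorem}\label{th:sat}
If $g$ is visible, then $\hb\le R(g)$. If equality holds, then $C^{fb}(\kappa,\mu)=C_g(\kappa)-R(g)$.
\end{theorem}
\begin{proof}
Put $\beta=e^{R(g)}$. Let $\theta$ be the Blaschke product of the roots of $g$ in the open disc, normalized by $\theta(0)=1/\beta$, and put $\Xi=\theta W$. If $L(0)=1$, then $\|Lg-\beta\theta\|^2=\|Lg\|^2-\beta^2$. By (\ref{sz}), for each $\eta>0$ we can choose such an $L$ with $\|Lg-\beta\theta\|\le\eta$. For $t>m$,
\begin{align}
(pV)_t=\beta\,\Xi_t+\big((Lg-\beta\theta)W\big)_t+\big((q/g-L)\,gW\big)_t .\label{dec}
\end{align}
The last term is a finite combination of strictly past values of $gW$. It is therefore predictable from $V^{t-1}$ with vanishing average mean-square error.

Fix $r<\hb$ and condition as in Lemma~\ref{le:conv}. Since $\inf\mu(A_n)>0$, this predictability survives the conditioning. Put
\[
\pi_n=\frac1n\sum_{t=1}^n\E'\big(\E'\{\Xi_t|V^{t-1}\}\big)^2 .
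\]
We have $H'(V^n)\ge H(W^n)+nr-C$. The Gaussian maximum-entropy bound, (\ref{dec}) and $\E\,\Xi_t^2\le1$ give
\[
e^{2r}-o(1)\le\frac1n\sum_{t=1}^n\mmse'\big((pV)_t\,\big|\,V^{t-1}\big)\le\big(\beta\sqrt{1-\pi_n}+\eta+o(1)\big)^2 .
\]
Hence $r\le R(g)$, which proves the first claim. Also $\limsup\pi_n\le\epsilon^2$, where $\epsilon^2=1-e^{2(r-R(g))}$.

The message is independent of the noise. So, for each fixed $j\ge0$, the Cauchy--Schwarz inequality gives
\[
|\langle z^jF_n,\theta\rangle|=\Big|\frac1n\sum_{t=1}^n\E'\{X_t\Xi_{t+j}\}\Big|\le\sqrt{\kappa\pi_n}+o(1).
\]
These are the inner products of $F_n/z$ with the backward shifts of $\theta$. Finitely many of those shifts span the finite-dimensional space $H^2\ominus\theta H^2$. Since $g\R[z]$ is dense in $\theta H^2$, there are $\tilde F_n\in zg\R[z]$ with $\limsup\|F_n-\tilde F_n\|\le C\epsilon$. The constant depends only on $g$ and $\kappa$. By (\ref{conv}) and (\ref{pert}), for $0<\delta<1$,
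\[
R+r\le C_g\big(\kappa+\delta+C\epsilon/\delta\big)+2\delta .
\]
If $\hb=R(g)$, let $r\uparrow R(g)$, so that $\epsilon\to0$, and then let $\delta\downarrow0$. The resulting bound matches (\ref{sand}).
\end{proof}

\begin{theorem}\label{th:iff}
Fix $\kappa>0$. For every $\mu$, $C_q(\kappa)-R_0\le C^{fb}(\kappa,\mu)\le C_1(\kappa)$, and the following hold.\\
(a) $C^{fb}(\kappa,\mu)=C_1(\kappa)$ if and only if $\hb=0$. This includes a known state and every discrete distribution.\\
(b) $C^{fb}(\kappa,\mu)=C_q(\kappa)-R_0$ if and only if $\hb=R_0$. This includes every distribution with a density on $\R^m$.\\
(c) $C^{fb}(\kappa,\mu)$ is the same for all $\mu$ if and only if the noise has no unstable zero.\\
The same statements hold for $C^{nfb}$, with $C_0$ in place of $C_1$ and $C_q$.
\end{theorem}
\begin{proof}
The bounds, the ``only if'' parts of (a) and (b), and the corresponding nonfeedback equivalences follow from Theorem~\ref{th:main}. The ``if'' part of (b) is Theorem~\ref{th:sat} with $g=q$. Discrete distributions have $\hb=0$ because $nh_n(S)\le-\log\mu\{S\}$. Densities have $\hb=R_0$ by Theorem~\ref{th:affine} below, whose proof does not use the present theorem. Part (c) follows from (a) and (b).

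It remains to show that $\hb=0$ makes $g=1$ visible. Condition on $S$ lying in a large ball, and use primes for this conditioning. The ball is covered by $e^{Cn}$ sets of $\|\cdot\|_n$-diameter one. Hence $\PP'(h_n>C+x)\le Ce^{-nx}$, and $\hb=0$ implies $\E'h_n(S)\to0$. By Lemma~\ref{le:id},
\[
I'(S;V^n)\le\E'\iota_n=o(n).
\]
Given $V^{t-1}$, observing $V_t$ amounts to observing $(S/q)_t+W_t$. In unit Gaussian noise, mutual information is half the integral of the estimation error over signal-to-noise ratios in $[0,1]$ \cite{gsv}. The error is nonincreasing, so the information is at least half the final error. Consequently,
\[
\sum_{t=1}^n\mmse'(W_t|V^t)=\sum_{t=1}^n\mmse'\big((S/q)_t\,\big|\,V^t\big)\le2I'(S;V^n)=o(n).
\]
Use these estimators of $W_t$, clipped at $\pm K$, under the original law. Their average error is at most
\[
o(1)+2\E(|W_1|-K)_+^2+2(1+K^2)\PP(S\notin\text{ball}).
\]
Enlarge the ball, and then let $K\to\infty$.
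\end{proof}

Singular Gaussian states lie between cases (a) and (b). To describe them, let $q_u=\prod_{|a_i|>1}(1-a_iz)$. Let $A$ be multiplication by $z^{-1}$ on $\R[z]/(q_u)$. Its eigenvalues are the unstable zeros, and its invariant subspaces are the ideals $(q_1)$, where $q_1$ divides $q_u$ and $q_1(0)=1$.

\begin{theorem}\label{th:affine}
Let $\mu$ have a density on an affine subspace of $\R^m$, as every Gaussian distribution does. Let $\mathcal L$ be the image of the direction of this subspace in $\R[z]/(q_u)$. Suppose that the subspaces $A^t\mathcal L$ converge, necessarily to an ideal $(q_1)$. Then, with $g=q/q_1$,
\[
\hb=R(g),\qquad C^{fb}(\kappa,\mu)=C_g(\kappa)-R(g).
\]
The convergence holds for every $\mathcal L$ if distinct unstable zeros have distinct moduli.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:sat}, it suffices to prove that $g$ is visible and that $\hb\ge R(g)$.

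\emph{Visibility.} We may assume $q_1\ne1$. Let $x_{[t]}$ denote truncation at time $t$. For $t\ge m$,
\[
(pV)_{[t]}=S+qW_{[t]}-z^t\sigma_t=S+q_1(gW)_{[t]}-z^t\tau_t ,
\]
where $\deg\sigma_t<m$, $\deg\tau_t<\deg q_1$ and $\E\|\sigma_t\|^2\le C$. Modulo $q_u$, this gives $A^t(pV)_{[t]}=A^tS-\sigma_t$. So $V^t$ determines $\sigma_t$ modulo $A^t\mathcal L$. Since $A^t\mathcal L\to(q_1)$, it determines $\sigma_t\bmod q_1=\tau_t$ with vanishing mean-square error. The top coefficient of $\tau_t$ is a fixed nonzero multiple of $(gW)_t$.

\emph{Entropy.} If $\|s\|_n\le2$, then $s$ is bounded and $s\equiv z^n\tau\pmod q$ with $\tau$ bounded. The map $A^n$ multiplies volumes in $\mathcal L$ by $e^{nR(g)+o(n)}$, because $|\det A|$ on $(q_1)$ equals $e^{R(g)}$. Within the affine subspace, a $\|\cdot\|_n$-ball of radius two therefore has volume at most $e^{-nR(g)+o(n)}$.

A disjoint family of unit balls centered at points of the subspace with $h_n\le r$ has at most $e^{nr}$ members. For a maximal family, the doubled balls cover all such points. If $r<R(g)$, their total volume tends to zero. So does their probability, by absolute continuity.

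\emph{Convergence.} Under the stated condition the unstable zeros are real. Write $A=DA_+$, where $D=\pm I$ on each generalized eigenspace and $A_+$ has positive eigenvalues. The Pl\"ucker vector of $A_+^t\mathcal L$ is a finite sum of terms $t^j\nu^tv_{j,\nu}$ with $\nu>0$. One term dominates, so $A_+^t\mathcal L$ converges. The limit is $A_+$-invariant, so it splits along the generalized eigenspaces of $A_+$. These are also the generalized eigenspaces of $A$. The limit is thus $D$-invariant, and it is the limit of $A^t\mathcal L$.
\end{proof}

\subsection{Closed-Form Formula for ARMA$(a,c)$ Noise with an Unstable Pole}
\begin{theorem}\label{th:closed}
Let $|c|>1$. Put $\tilde a=a$ if $|a|\le1$ and $\tilde a=1/a$ otherwise, and let
\[
\lambda=\kappa+\frac{1+a^2-2a/c}{c^2-1},\qquad x=\frac{\max\{1,|a|\}}{|c|\sqrt\lambda}.
\]
Suppose that $\kappa$ is large enough that
\begin{align}
(1-\tilde a/c)\,x^2+|\tilde a-1/c|\,x\le1-1/c^2 .\label{thr}
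\end{align}
Then, for every $\mu$,
\begin{align}
C^{fb}(\kappa,\mu)=\tfrac12\log(c^2\lambda)-\bar d\,\log^+|a| .\label{closed}
\end{align}
\end{theorem}
\begin{proof}
We have $\lambda=\kappa+\int|q/p|^2$. On the circle, the conjugate of $q/p$ is $(z-a)/(z-c)$, which is analytic in the closed disc. Thus $q/p$ is orthogonal to every $F\in zH^2$. Jensen's inequality gives $C_1(\kappa)\le\frac12\log(c^2\lambda)$, and also $x<1$.

Put $\beta=\max\{1,|a|\}$ and write $q=\beta\theta\,(1-\tilde az)$ with $\theta$ inner. Choose $B(z)=(x+\tau z)/(1+x\tau z)$ so that
\[
B(1/c)=\frac{x(1-\tilde a/c)}{1-1/c^2}.
\]
Solving for $\tau$ shows that (\ref{thr}) implies $|\tau|\le1$, and so $|B|\le1$ on the circle. Define
\[
F=\theta\,\frac{\sqrt\lambda\,|c|\,(1-z/c)B-\beta(1-\tilde az)}{1-cz},\qquad Z=\lambda(1-|B|^2).
\]
The numerator vanishes at $0$ and at $1/c$. Hence $F$ lies in $z\theta H^2$, the closure of $zq\R[z]$. Also $|F+q/p|^2+Z=\lambda$, so the power is $\kappa$ and $J(F,Z)=\frac12\log(c^2\lambda)$. By (\ref{pert}), $C_q(\kappa)$ is at least this value. The bounds in (\ref{sand}) therefore coincide.
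\end{proof}

\begin{remark}
The first term of (\ref{closed}) is the expression found in \cite{lkc}. The second is the exact cost of not knowing the initial state.

The effect of a strongly unstable zero also depends on $\mu$. Fix $c$, $\kappa$ and $\mu$, and let $|a|\to\infty$. If $\bar d<1$, both capacities tend to infinity, by (\ref{nfb}). If $\bar d=1$, both tend to zero, because $C_q(\kappa)-R_0\le\frac\kappa2\max|p/q|^2$.
\end{remark}

\section{Feedback Capacity of ARMA$(a,c)$ Noise at Low Power}
Throughout this section $|a|>1$, the pole $c\ne a$ is arbitrary, and
\[
\gamma=\frac{|a-c|}{|a|\sqrt{a^2-1}} .
\]

\begin{theorem}\label{th:low}
Let $\mu$ have dimension $d$. There is a Lebesgue-null set of values of $a$, which does not depend on $c$ or on the scaling of $S$, outside of which
\[
C^{fb}(\kappa,\mu)=(1-d)\log|a|+\gamma\sqrt{(1-d)\kappa}+o(\sqrt\kappa),\qquad\kappa\to0 .
\]
\end{theorem}

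By (\ref{nfb}), $C^{nfb}(\kappa,\mu)=(1-d)\log|a|+O(\kappa)$. The square-root term is thus entirely due to feedback. It is present even for $ac=1$, when $|q/p|$ is constant on the circle.

\subsection{Bounds in Terms of the Estimation Error}
The noise $V^t$ is equivalent to the observations $W_j+a^{j-1}S$, $j\le t$. Define
\[
\rho_t=\sum_{j=1}^ta^{2j-2},\qquad G_t=\rho_t^{-1/2}\sum_{j=1}^ta^{j-1}W_j,\qquad O_t=G_t+\sqrt{\rho_t}\,S .
\]
Then $G_t$ is standard Gaussian, and $O_t$ is a function of $V^t$ that is sufficient for $S$. Put
\[
\hat G_t=\E\{G_t|V^t\}=\E\{G_t|O_t\}.
\]
Let $p/q=\sum_{j\in\mathbb Z}\ell_jz^j$ on the circle. Then $\ell_{-j}=-(1-c/a)a^{-j}$ for $j\ge1$. With $\psi_1=0$, we have
\begin{align}
\psi_{t+1}:=\sum_{j=1}^t\ell_{j-t-1}W_j=b_tG_t,\qquad b_t=-(1-c/a)a^{-t}\sqrt{\rho_t},\qquad |b_t|\uparrow\gamma .\label{psi}
\end{align}

\begin{lemma}\label{le:up}
Let $\mu$ have dimension $d$, and put $\bar D=\limsup\frac1n\sum_{t\le n}\E(G_t-\hat G_t)^2$. Then
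\[
C^{fb}(\kappa,\mu)\le(1-d)\log|a|+\gamma\sqrt{(1-\bar D)\kappa}+O(\kappa).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:conv} along a subsequence that attains $\bar D$. For any $r<d\log|a|$ and $\eta>0$, we can take $\mu(A_n)\ge1-\eta$. From $\log(1+y)\le y$,
\[
J(F_n,Z_n+\delta)\le\log|a|+\int\frac{pF_n}{q}+\frac{\kappa+\delta}2\max|p/q|^2,\qquad \int\frac{pF_n}q=\frac1n\E'\langle X,\psi\rangle .
\]
By (\ref{agn}), $|\E\{\langle X,\psi\rangle|S\}|\le n\gamma\sqrt\kappa$. Removing the conditioning thus changes the last expression by at most $2\eta\gamma\sqrt\kappa$. Finally, $\E\{X_{t+1}G_t\}=\E\{X_{t+1}\hat G_t\}$ and $\E\hat G_t^2=1-\E(G_t-\hat G_t)^2$. The Cauchy--Schwarz inequality gives the claim as $\eta,\delta\downarrow0$ and $r\uparrow d\log|a|$.
\end{proof}

\begin{lemma}\label{le:low}
Let $f_t$ be smooth functions with $f_t$ and $f_t'$ uniformly bounded. Suppose that, for constants $\alpha,\beta>0$, with high probability
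\[
\frac1n\sum_{t\le n}f_t(O_t)^2\le\alpha,\qquad\frac1n\sum_{t\le n}f_t(O_t)G_t\ge\beta .
\]
Then $C^{fb}(\kappa,\mu)\ge\log|a|-\hb+\gamma\beta\sqrt{\kappa/\alpha}-O(\kappa)$ as $\kappa\to0$.
\end{lemma}
\begin{proof}
Put $\phi_1=0$ and $\phi_{t+1}=\operatorname{sgn}(b_t)f_t(O_t)$. Transmit a scalar standard Gaussian $U$ at time one, and $\epsilon\phi_t$ afterwards, where $0<\epsilon<\sqrt{\kappa/\alpha}$. The energy condition of Lemma~\ref{le:code} holds. That lemma applies with
\[
\T(w,v)=qw+pv,\qquad \Theta=\epsilon\Big(\frac{p\,(\phi-\phi(1/a))}{q},\ \phi(1/a)\Big),
\]
where series are truncated at time $n$. Indeed, $\T\Theta=\epsilon p\phi$. We have $T_n(|q|^2)\preceq\T\T^\top+a^2e_1e_1^\top$ and $(ap-cq)/(a-c)=1$. The argument for (\ref{det}) therefore allows $J_0=\log|a|$.

The linear maps $W\mapsto G$ and $\phi\mapsto\Theta/\epsilon$ are bounded on $\ell^2$. So, for fixed $S$, the derivative $D\Theta$ with respect to $\omega$ has operator norm at most $C\epsilon$, and $\|\Theta\|^2\le C\epsilon^2n$. For small $\epsilon$, the map $\omega\mapsto\omega+\Theta$ is a diffeomorphism, and
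\[
\log\Lambda=\langle\omega,\Theta\rangle+\tfrac12\|\Theta\|^2-\log\det(I+D\Theta)=\langle\omega,\Theta\rangle-\operatorname{tr}D\Theta+O(\epsilon^2n).
\]
By Gaussian integration by parts, $\langle\omega,\Theta\rangle-\operatorname{tr}D\Theta$ has mean zero and variance $\E\|\Theta\|^2+\E\operatorname{tr}[(D\Theta)^2]=O(n)$. The kernel of $\T$ is one-dimensional, so
\[
\tfrac12\|\Pi(\omega+\Theta)\|^2\ge\tfrac12\|\Pi\omega\|^2+\langle\Pi\omega,\Theta\rangle=\tfrac n2+\langle\omega,\Theta\rangle+o_P(n).
\]
Since $\phi(1/a)$ is bounded,
\[
\langle\omega,\Theta\rangle=\epsilon\sum_{j,t\le n}\ell_{j-t}\,\phi_tW_j+O_P(1).
\]
The terms with $j\ge t$ form a martingale in $j$ with variance $O(n)$. By (\ref{psi}), the others sum to
\[
\langle\phi,\psi\rangle=\gamma\sum_{t\le n} f_t(O_t)G_t+o_P(n).
\]
Thus (\ref{gain}) holds with $\eta=\epsilon\gamma\beta-C\epsilon^2$. Let $\epsilon\uparrow\sqrt{\kappa/\alpha}$.
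\end{proof}

\subsection{Almost Every Unstable Zero}
On a logarithmic scale of signal-to-noise ratios, the normalized estimation error averages to the dimension. The channel samples this scale along an arithmetic progression. The next lemma shows that the sampling preserves the average for almost every step. Resonances of a similar kind between a fractal measure and a geometric sequence of scales appear in \cite{hs}.

\begin{lemma}\label{le:ae}
Let $\mu$ have dimension $d$. For $a$ outside a null set that does not depend on the scaling of $S$,
\[
\frac1n\sum_{t\le n}(G_t-\hat G_t)^2\to d\quad\text{in probability}.
\]
\end{lemma}
\begin{proof}
Let $B_\rho$ be a Brownian motion independent of $S$, and put
\[
\hat S_\rho=\E\{S|\rho S+B_\rho\},\qquad \Delta(u)=e^{2u}(S-\hat S_{e^{2u}})^2 .
\]
The sequence $(G_t-\hat G_t)^2$ has the same law as $\Delta(u_t)$, where
\[
u_t=\tfrac12\log\rho_t=t\log|a|+u_*+o(1)
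\]
for a constant $u_*$. Rescaling $S$ only changes $u_*$.

Each $\Delta(u)$ is the squared error in estimating a standard Gaussian, so its moments are bounded uniformly in $u$. For any input, the derivative of $\E(S-\hat S_\rho)^2$ at $\rho>0$ is minus the mean squared posterior variance \cite{gwsv}. It is therefore at least $-3/\rho^2$. Hence
\[
\E(\hat S_\rho-\hat S_{\rho'})^2\le3(\rho'-\rho)/\rho^2\qquad\text{for }\rho'>\rho,
\]
and $u\mapsto\Delta(u)$ is uniformly continuous in $L^1$.

Let $\iota(\rho)$ be the information density between $S$ and $\rho S+B_\rho$. The pointwise information--estimation identity \cite{vw} reads
\[
\iota(e^{2T})-\iota(1)=\int_0^T\Delta(u)\,du+\int_1^{e^{2T}}(S-\hat S_\rho)\,dB_\rho .
\]
The last term has variance at most $2T$. The proof of Lemma~\ref{le:id} applies at every signal-to-noise ratio and gives $\iota(e^{2T})/T\to d$ in probability. With the moment bounds, this shows that $T^{-1}\int_0^T\Delta(u)\,du\to d$ in $L^2$.

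Put $\Phi_T(\xi)=T^{-1}\int_0^T\Delta(u)e^{i\xi u}du$. Plancherel's theorem gives $\int_\R\E|\Phi_T(\xi)|^2d\xi\le C/T$. Summing over $T=j^2$ shows that, for almost every $\xi$, $\Phi_T(\xi)\to0$ in $L^2$ along the squares. By boundedness, it then does so along all $T$.

For almost every $a$, this convergence holds at all the frequencies $2\pi k/\log|a|$ with $k\ne0$. For such $a$,
\[
\frac1T\int_0^T\Delta(u)K(u)\,du\to d
\]
for every trigonometric polynomial $K$ with period $\log|a|$ and mean one. Take Fej\'er kernels of increasing order centered at $u_*$. Uniform continuity gives $\frac1n\sum_{t\le n}\Delta(u_t)\to d$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Take $a$ as in Lemma~\ref{le:ae}. Then $\bar D=d$, and Lemma~\ref{le:up} gives the upper bound. For the lower bound we may assume $d<1$.

\emph{Step 1: a law of large numbers.} Let $\chi$ be continuous with at most exponential growth. Let $\zeta_t$ be functions of $V^t$ with bounded fourth moments. We claim that the averages of
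\[
D_t=\zeta_t\big(\chi(G_t)-\E\{\chi(G_t)|V^t\}\big)
\]
tend to zero in $L^2$. Indeed,
\[
G_t=O_t-\sqrt{\rho_t/\rho_{t+k}}\,(O_{t+k}-G_{t+k}).
\]
So $G_t$ differs from a function of $V^{t+k}$ by at most $|a|^{-k}|G_{t+k}|$. Hence $D_t$ is within $\epsilon_k$ in $L^2$ of a function of $V^{t+k}$, where $\epsilon_k\to0$ uniformly in $t$. As $D_{t+k}$ is orthogonal to all such functions, $|\E D_tD_{t+k}|\le C\epsilon_k$. This proves the claim.

The correlations of $G_t$ decay geometrically, so the averages of $\chi(G_t)$ tend to $\E\chi(G_1)$. Apply the claim with $(\chi,\zeta_t)=(y,\hat G_t)$ and with $(e^{6|y|},1)$. Together with Lemma~\ref{le:ae}, this gives, in probability,
\begin{align}
\frac1n\sum\hat G_t^2\to1-d,\qquad\frac1n\sum\hat G_tG_t\to1-d,\qquad\frac1n\sum\E\{e^{6|G_t|}|V^t\}\to\E e^{6|G_1|}.\label{lln}
\end{align}

\emph{Step 2: smoothing the estimator.} Write $\hat G_t=k_t(O_t)$. Shifting the observation by $y$ shifts the posterior of $G_t$ by $y$ and tilts it by $e^{-yG_t}$. The derivative of $k_t$ is one minus the posterior variance. Thus, for $|y|\le1$,
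\[
|k_t'(O_t+y)|\le1+\E\{G_t^2e^{|G_t|}|O_t\}\,\E\{e^{|G_t|}|O_t\}\le C\,\E\{e^{3|G_t|}|O_t\}.
\]
For $0<\delta<1$, clip $k_t$ at $\pm1/\delta$ and convolve it with a smooth probability density supported in $[-\delta,\delta]$. The resulting functions $f_t$ and their derivatives are bounded uniformly in $t$, and
\[
(f_t(O_t)-\hat G_t)^2\le C\delta^2\,\E\{e^{6|G_t|}|V^t\}.
\]
By (\ref{lln}), Lemma~\ref{le:low} applies with $\alpha=1-d+C\delta$ and $\beta=1-d-C\delta$ for small $\delta$. Let $\kappa\to0$, and then let $\delta\to0$.
\end{proof}

\subsection{Exceptional Zeros}
\begin{theorem}\label{th:res}
For every sufficiently large integer $k$, take $a=k^2$ and any $c\ne a$. There are two initial states of dimension $1/2$, one a constant multiple of the other, with the following property. Their nonfeedback capacities agree at every power, and their feedback capacities differ at all sufficiently small powers.
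\end{theorem}
\begin{proof}
Let $S=\sqrt{k(a^2-1)}\sum_{j\ge1}N_ja^{-j}$, where the $N_j$ are independent and uniform on $\{0,\ldots,k-1\}$. Every nonzero multiple of $S$ has dimension $\log k/\log a=1/2$. By (\ref{nfb}), all these multiples have the same nonfeedback capacity.

For large $t$, $\sqrt{\rho_t}\,S$ is within $2/\sqrt k$ of the lattice $\sqrt k\,\mathbb Z$. Let $f$ be smooth and $\sqrt k$-periodic, with $f(y)=y$ for $|y|\le\sqrt k/4$ and $|f(y)|\le|y|$ everywhere. Treating $|G_t|\le\sqrt k/5$ and its complement separately gives
\[
|f(O_t)-G_t|\le(2+10G_t^2)/\sqrt k .
\]
So Lemma~\ref{le:low} applies with $\alpha,\beta=1+O(k^{-1/2})$. For large $k$, the state $S$ has
\[
C^{fb}\ge\tfrac12\log a+0.9\,\gamma\sqrt\kappa-O(\kappa).
\]

On the other hand, $T^{-1}\int_0^T\E\Delta(u)\,du\to1/2$ by the proof of Lemma~\ref{le:ae}. Average over the offset $u_*$ in one period and apply the reverse Fatou lemma. Some offset, and hence some multiple of $S$, has $\bar D\ge1/2$. By Lemma~\ref{le:up}, that multiple has
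\[
C^{fb}\le\tfrac12\log a+\gamma\sqrt{\kappa/2}+O(\kappa).
\]
Since $0.9>1/\sqrt2$, the two feedback capacities differ for small $\kappa$.
\end{proof}

\section{Conclusion}
The distribution of the initial state of scalar ARMA noise can affect capacity exactly when the noise has unstable zeros. Without feedback, its whole effect is the subtraction of the local entropy $\hb$. With feedback, the same quantity decides when the known-state and stationary formulas hold. At intermediate entropies, the encoder's estimation error also matters. For first-order noise and an initial state with a dimension, we found this effect at low power for almost every unstable zero. The feedback capacity at general powers remains open for fractal initial states outside the range of Theorem~\ref{th:closed}. A single-letter formula is also open for singular Gaussian states whose subspaces $A^t\mathcal L$ do not converge.

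\end{document}
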